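\documentclass[a4paper]{article}

\usepackage{amssymb,amsfonts,latexsym,amsmath}
\usepackage{parskip}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{example}{Example}
\newenvironment{proof}[1][Proof]{\begin{trivlist}
\item[\hskip \labelsep {\bfseries #1}]}{\hfill$\Box$\end{trivlist}}

\newcommand{\cA}{\mathcal{A}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bt}{\mathbf{t}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{A Short Proof that Robust Metric Learning Generalizes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Bellet and Habrard proved that robust metric learning algorithms generalize, although their training pairs are not independent. In this paper, we give a shorter proof of their bound, with the sampling term divided by two. The idea is to keep, in each cell of the partition, only the mass that the true and empirical distributions have in common. The bound then follows from four termwise comparisons and the tail estimate for coin tosses. The same argument covers pseudo-robustness and triplets, and gives a bound in terms of the number of occupied cells. We also reduce their second result, the equivalence of generalization and weak robustness, to one second moment computation.
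\end{abstract}

\section{Introduction}

A metric learning algorithm fits a distance or a similarity to pairs of labeled examples. Pairs built from the same sample share examples, so generalization bounds for independent and identically distributed (IID) data do not apply to them directly. Bellet and Habrard \cite{BH} dealt with this by extending the {\it algorithmic robustness} of Xu and Mannor \cite{XM} to pairs. Suppose that the loss lies in $[0,B]$, that the space is cut into $K$ cells, and that moving the two members of a training pair inside their cells changes the loss by at most $\epsilon$. Their main theorem \cite[Theorem~1]{BH} states that, with probability at least $1-\delta$ over $n$ IID examples, the true and empirical losses differ by at most
\begin{equation}\label{eq:old}
\epsilon+2B\sqrt{\frac{2K\ln 2+2\ln(1/\delta)}{n}}.
\end{equation}
The result applies to sparsity-inducing regularizers, and was later used for sparse compositional metrics \cite{SBS}. Bellet and Habrard also showed that a weak form of robustness is equivalent to generalization.

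The proofs of such bounds that we know of follow the plan of \cite{XM}. One conditions the loss on the cells, adds and subtracts intermediate sums, and controls the resulting errors by a concentration inequality for multinomial vectors. For pairs, this takes two intermediate sums and three error terms (\cite{BH}; see also \cite[Chapter~7]{thesis}). In the setting of single examples, Kawaguchi et al.\ \cite{KDLH} sharpened the concentration step and Than et al.\ \cite{TPV} refined the robustness term, but both keep the decomposition. We know of no simpler proof of \eqref{eq:old} than the original one.

In this paper, we show that the decomposition can be dropped. We give each cell the smaller of its true and empirical masses. If these weights sum to $1-\tau$, then their pairwise products sum to $(1-\tau)^2$ and lie below both the true and the empirical masses of pairs of cells. Passing from one distribution to the other therefore costs at most $2B\tau$. Moreover, $\tau$ is the excess frequency of a single union of cells, so bounding it is a question about coin tosses. The ingredients are classical and are credited in Section~\ref{disc}. Our contribution is the proof obtained by combining them.

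Section~\ref{prelim} fixes the notation and states the one tail bound that we need. Section~\ref{robustsec} proves the main theorem and its variants, and Section~\ref{nessec} treats weak robustness. Two examples are given in Section~\ref{exsec}. We compare the proofs with earlier ones in Section~\ref{disc} and conclude in Section~\ref{conclu}.

\section{Preliminaries}
\label{prelim}

\subsection{Notations}

We use the setting of \cite{BH}. Labeled examples belong to $\cZ=X\times Y$ and follow a distribution $\mu$. A {\it metric} is any function $f:X\times X\to\mathbb{R}$, and its loss on a pair is $l(f,z,z')\in[0,B]$. Losses and cells are assumed measurable. Our theorems use no other structure on $\cZ$.

For a sample $\bs=(s_1,\ldots,s_n)$, let $p_{\bs}$ be the list of all $n^2$ pairs $(s_a,s_b)$, including those with $a=b$. An algorithm $\cA$ maps this list to a metric $\cA_{p_{\bs}}$. The true and empirical losses of a metric $f$ are
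$$
\cL(f)=\E_{z,z'\sim\mu}\,l(f,z,z'),\qquad
l_{emp}(f)=\frac{1}{n^2}\sum_{a,b=1}^n l(f,s_a,s_b),
$$
where $z$ and $z'$ are independent. For $A\subseteq\cZ$, we write $\nu(A)=|\{a:s_a\in A\}|/n$ for the fraction of the sample that falls in $A$.

\subsection{A Tail Bound for Coin Tosses}

The following is Hoeffding's inequality for Bernoulli variables. Its short proof is recalled in Appendix~\ref{app}, so that our theorems depend on no outside result.

\begin{proposition}[\cite{H63}]\label{prop:coin}
If $\bs$ consists of $n$ IID draws from $\mu$, then for every fixed measurable $A\subseteq\cZ$ and every $\lambda>0$,
$$\Pr\{\nu(A)-\mu(A)>\lambda\}\leq e^{-2n\lambda^2}.$$
\end{proposition}

\section{From Robustness to Generalization}
\label{robustsec}

\begin{definition}[\cite{BH}]\label{def:robu}
An algorithm $\cA$ is $(K,\epsilon(\cdot))$-robust if there is a partition of $\cZ$ into cells $C_1,\ldots,C_K$, not depending on the sample, with the following property. For every $\bs\in\cZ^n$ and every $(s_a,s_b)\in p_{\bs}$,
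\begin{equation}\label{eq:robu}
|l(\cA_{p_{\bs}},s_a,s_b)-l(\cA_{p_{\bs}},z,z')|\leq\epsilon(p_{\bs})
\end{equation}
whenever $z$ is in the cell of $s_a$ and $z'$ is in the cell of $s_b$.
\end{definition}

\subsection{The main bound}

We prove \eqref{eq:old} under the original hypotheses, with $B$ in place of $2B$.

\begin{theorem}\label{th:main}
Let $\cA$ be $(K,\epsilon(\cdot))$-robust, let $\bs$ consist of $n$ IID draws from $\mu$, and let $0<\delta<1$. With probability at least $1-\delta$,
$$
|\cL(\cA_{p_{\bs}})-l_{emp}(\cA_{p_{\bs}})|\leq\epsilon(p_{\bs})+B\sqrt{\frac{2K\ln2+2\ln(1/\delta)}{n}}.
$$
\end{theorem}

\begin{proof}
Discard any empty cells. Fix $\bs$, write $f=\cA_{p_{\bs}}$, $\mu_i=\mu(C_i)$, $\nu_i=\nu(C_i)$, and set
$$
w_i=\min(\mu_i,\nu_i),\qquad \tau=1-\sum_i w_i,\qquad G_{ij}=\sup_{z\in C_i,\,z'\in C_j}l(f,z,z').
$$
Then
\begin{align*}
\cL(f)\stackrel{(a)}{\leq}\sum_{i,j}\mu_i\mu_jG_{ij}
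&\stackrel{(b)}{\leq}\sum_{i,j}w_iw_jG_{ij}+2B\tau\\
&\stackrel{(c)}{\leq}\sum_{i,j}\nu_i\nu_jG_{ij}+2B\tau
\stackrel{(d)}{\leq}l_{emp}(f)+\epsilon(p_{\bs})+2B\tau.
\end{align*}
Step $(a)$ bounds the loss on $C_i\times C_j$ by its supremum. In $(b)$, we have $G_{ij}\leq B$, and the removed weights $\mu_i\mu_j-w_iw_j$ are nonnegative with sum $1-(1-\tau)^2\leq2\tau$. Step $(c)$ uses $w_i\leq\nu_i$ and $G_{ij}\geq0$. For $(d)$, a fraction $\nu_i\nu_j$ of the training pairs lies in $C_i\times C_j$, and by \eqref{eq:robu} each of them has loss at least $G_{ij}-\epsilon(p_{\bs})$. The loss $B-l$ also lies in $[0,B]$ and satisfies \eqref{eq:robu}, so the same chain applies to it. Hence, for every sample,
\begin{equation}\label{eq:det}
|\cL(f)-l_{emp}(f)|\leq\epsilon(p_{\bs})+2B\tau.
\end{equation}
Now $\tau=\sum_i(\nu_i-w_i)=\nu(A^*)-\mu(A^*)$, where $A^*$ is the union of the cells with $\nu_i>\mu_i$. There are at most $2^K$ unions of cells, so Proposition~\ref{prop:coin} and the union bound give $\Pr\{\tau>\lambda\}\leq2^Ke^{-2n\lambda^2}$. The right-hand side equals $\delta$ when $2\lambda$ is the square root in the statement.
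\end{proof}

The proof is the same for a loss with $m$ arguments. In that case $\cL$ averages over $m$ independent examples, $l_{emp}$ averages over all $n^m$ training tuples, and robustness means that the analogue of \eqref{eq:robu} holds for each of these tuples, with some $\epsilon=\epsilon(\bs)\geq 0$. The array $G$ has $m$ indices, and the weights removed in $(b)$ sum to $1-(1-\tau)^m\leq m\tau$. The learned metric $f$ thus satisfies
\begin{equation}\label{eq:tuples}
|\cL(f)-l_{emp}(f)|\leq\epsilon+mB\tau.
\end{equation}
For $m=3$, this gives the triplet bound of \cite{BH} with $3B/2$ in place of $3B$.\footnote{In \cite{BH}, robustness is stated only for triplets whose labels satisfy $y_1=y_2\neq y_3$, and the loss is zero on the others. When each cell carries a single label, as in the partitions constructed there, the condition holds automatically for the other triplets.}

\subsection{Pseudo-robustness}

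Robustness was used only in step $(d)$, and there only one pair at a time. Allowing exceptional pairs therefore needs no new argument.

\begin{definition}[\cite{BH}]
An algorithm is $(K,\epsilon(\cdot),\hat p_n(\cdot))$ pseudo-robust if it satisfies Definition~\ref{def:robu} with \eqref{eq:robu} required only for some $\hat p_n(p_{\bs})$ of the $n^2$ training pairs. These pairs may depend on $\bs$.
\end{definition}

\begin{theorem}\label{th:pseudo}
Let $\cA$ be $(K,\epsilon(\cdot),\hat p_n(\cdot))$ pseudo-robust, let $\bs$ and $\delta$ be as in Theorem~\ref{th:main}, and put $\alpha=\hat p_n(p_{\bs})/n^2$. With probability at least $1-\delta$,
$$
|\cL(\cA_{p_{\bs}})-l_{emp}(\cA_{p_{\bs}})|\leq\alpha\,\epsilon(p_{\bs})+(1-\alpha)B+B\sqrt{\frac{2K\ln2+2\ln(1/\delta)}{n}}.
$$
\end{theorem}

\begin{proof}
An exceptional pair in $C_i\times C_j$ has loss at least $G_{ij}-B$. So $(d)$ holds with $\alpha\,\epsilon(p_{\bs})+(1-\alpha)B$ in place of $\epsilon(p_{\bs})$, both for $l$ and for $B-l$. The other steps are unchanged.
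\end{proof}

This is \cite[Theorem~2]{BH}, again with the last term halved.

\subsection{Occupied cells}

Every cell of $A^*$ has $\nu_i>0$ and so contains a training example. If the sample meets few cells, it pays to favor small unions in the union bound.

\begin{corollary}\label{cor:occ}
Consider a $(K,\epsilon(\cdot))$-robust algorithm for a loss with $m$ arguments. Let $\bs$ and $\delta$ be as in Theorem~\ref{th:main}, let $f$ be the output, and let $T$ be the number of cells that meet $\bs$. With probability at least $1-\delta$,
$$
|\cL(f)-l_{emp}(f)|\leq\epsilon+mB\sqrt{\frac{T\ln(2K)+\ln(1/\delta)}{2n}}.
$$
\end{corollary}

\begin{proof}
Apply Proposition~\ref{prop:coin} to each union of $k\geq1$ cells, with the threshold $\lambda_k=\sqrt{(k\ln(2K)+\ln(1/\delta))/(2n)}$. The failure probabilities sum to at most
$$\delta\sum_{k=1}^K\binom{K}{k}(2K)^{-k}=\delta\Big[\Big(1+\frac{1}{2K}\Big)^K-1\Big]\leq\delta(\sqrt e-1)<\delta.$$
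If there is no failure, then $\tau\leq\lambda_T$, because $A^*$ is empty or a union of at most $T$ cells. We conclude by \eqref{eq:tuples}.
\end{proof}

\section{Necessity and Sufficiency of Weak Robustness}
\label{nessec}

We turn to the asymptotic result of \cite{BH}. Fix a sequence $\bs^*$ of training examples, and let $\bs^*(n)$ denote its first $n$ terms. Write $f_n=\cA_{p_{\bs^*(n)}}$, and let $\bt(n)=(t_1,\ldots,t_n)$ be a test sample drawn IID from $\mu$. For $\bu\in\cZ^n$, put
$$L_n(\bu)=\frac1{n^2}\sum_{a,b=1}^n l(f_n,u_a,u_b).$$

\begin{definition}[\cite{BH}]
The algorithm $\cA$ generalizes with respect to $p_{\bs^*}$ if
$$\Delta_n:=|\cL(f_n)-L_n(\bs^*(n))|\to0.$$
It is weakly robust with respect to $p_{\bs^*}$ if there are sets $\mathcal{D}_n\subseteq\cZ^n$ such that
$$\Pr\{\bt(n)\in\mathcal{D}_n\}\to1\quad\text{and}\quad
\eta_n:=\sup_{\bu\in\mathcal{D}_n}|L_n(\bu)-L_n(\bs^*(n))|\to0.$$
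\end{definition}

The proof below exhibits one explicit sequence of sets that serves for both implications.

\begin{theorem}[{\cite[Theorem~3]{BH}}]\label{th:weak}
For every $\bs^*$, generalization and weak robustness with respect to $p_{\bs^*}$ are equivalent.
\end{theorem}

\begin{proof}
Let $h_{ab}=l(f_n,t_a,t_b)-\cL(f_n)$, so that $|h_{ab}|\leq B$. If $a,b,c,d$ are distinct, then $h_{ab}$ and $h_{cd}$ are independent and centered. At most $6n^3$ quadruples have a repeated index, hence
$$
\E\big[(L_n(\bt(n))-\cL(f_n))^2\big]=\frac1{n^4}\sum_{a,b,c,d}\E[h_{ab}h_{cd}]\leq\frac{6B^2}{n}.
$$
By Markov's inequality, $\mathcal{E}_n=\{\bu:|L_n(\bu)-\cL(f_n)|\leq n^{-1/4}\}$ contains $\bt(n)$ with probability at least $1-6B^2/\sqrt n$, which tends to $1$.

If $\cA$ generalizes, take $\mathcal{D}_n=\mathcal{E}_n$. Then $\eta_n\leq\Delta_n+n^{-1/4}\to0$. If $\cA$ is weakly robust, then $\mathcal{D}_n$ meets $\mathcal{E}_n$ for all large $n$, since both have probability above $1/2$. The triangle inequality at a common point gives $\Delta_n\leq\eta_n+n^{-1/4}\to0$.
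\end{proof}

As the equivalence holds for each sequence, $\cA$ generalizes almost surely exactly when it is almost surely weakly robust. This is \cite[Corollary~1]{BH}.

\section{Examples}
\label{exsec}

We first apply Theorem~\ref{th:main} to the main family of algorithms studied in \cite{BH}, from which the robustness constant below is taken.

\begin{example}[Regularized Mahalanobis distance]
Let $Y$ be finite and let $X\subset\mathbb{R}^d$ lie in the Euclidean ball of radius $R$ about the origin. Let $g\geq0$ be $U$-Lipschitz and put $g_0=\max(g(1),g(-1))$. Consider the loss
$$l(\mathbf{M},z,z')=g\big(\sigma[1-(x-x')^T\mathbf{M}(x-x')]\big),$$
where $\sigma=1$ if the labels agree and $\sigma=-1$ otherwise. Let $\cA$ minimize $c\|\mathbf{M}\|+l_{emp}(\mathbf{M})$ over $\mathbf{M}\succeq0$, where $c>0$ and $\|\cdot\|$ dominates the operator norm, as the Frobenius, $\ell_1$, $\ell_{2,1}$ and trace norms do. If $X$ is covered by $N$ Euclidean balls of radius $\gamma/2$, then $\cA$ is $(|Y|N,8UR\gamma g_0/c)$-robust.
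\end{example}

\begin{proof}
Comparison with the zero matrix shows that the minimizer satisfies $\|\mathbf{M}\|\leq g_0/c$. Cut $\cZ$ into $|Y|N$ cells, each with one label and diameter at most $\gamma$. Two pairs in the same product of cells have the same $\sigma$, and their difference vectors $u,v$ satisfy $\|u-v\|_2\leq2\gamma$ and $\|u+v\|_2\leq4R$. Their losses therefore differ by at most $U|(u-v)^T\mathbf{M}(u+v)|\leq8UR\gamma g_0/c$.
\end{proof}

The next example shows that $\tau$ is not an artifact of our argument.

\begin{example}[A gap equal to $B\tau$]\label{ex:tau}
Take a single label, so that $\cZ$ may be identified with $X$, and fix any partition into $K$ cells. Let $\cA$ output the similarity
$$f(x,x')=\tfrac B2\big(\mathbf{1}_{A^*}(x)+\mathbf{1}_{A^*}(x')\big),$$
and let the loss be the value of $f$. The loss is constant on each product of cells, so $\cA$ is $(K,0)$-robust. Its generalization gap is $B\nu(A^*)-B\mu(A^*)=B\tau$.
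\end{example}

Thus any proof of \eqref{eq:old} also proves a tail bound for $\tau$ of the order that we used. Beyond such a bound, our proof consists only of the chain $(a)$--$(d)$.

\section{Discussion}
\label{disc}

The proof of \eqref{eq:old} in \cite{BH} forms the conditional expectation of the loss on each $C_i\times C_j$. It moves the weights from $\mu_i\mu_j$ to $\mu_i\nu_j$ and then to $\nu_i\nu_j$, estimates three signed errors separately, and invokes the Bretagnolle--Huber--Carol inequality \cite[Proposition~A.6.6]{VW}. Our proof has no conditional expectations and no signed errors, and it treats all coordinates at once. This is why tuples of any length take no more work than single examples. The factor of two comes from paying $B\tau$ per coordinate rather than $B\sum_i|\mu_i-\nu_i|=2B\tau$. It could also be recovered in the earlier proof by the extra step of centering the loss at $B/2$.

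For Theorem~\ref{th:weak}, the proof in \cite{BH}, modeled on \cite{XM}, handles the two implications separately. Sufficiency is obtained by conditioning on $\mathcal{D}_n$. Necessity is an argument by contradiction that uses McDiarmid's inequality and a lemma proved by diagonalization. The sets $\mathcal{E}_n$ replace all of these steps. They also avoid the identity $\E L_n(\bt(n))=\cL(f_n)$ used there, which holds only up to a harmless error of at most $B/n$ because of the pairs $(t_a,t_a)$.

The individual tools are not new. The weights $\min(\mu_i,\nu_i)$ are those of the maximal coupling \cite{L}, and $\tau$ is the total variation distance between the two distributions of cells. Steps $(b)$ and $(c)$ are the classical way to bound this distance for product measures (see, e.g., \cite{HW}). Step $(a)$ is an upper Darboux sum, and the largest loss on a pair of cells is suggested as a training objective in the conclusion of \cite{BH}. The union bound over unions of cells is the usual proof of the Bretagnolle--Huber--Carol inequality, and it appears in the treatment of Markov samples in \cite{XM}. We have written that step out, and claim no simplification of it. Counting repeated indices, as in Section~\ref{nessec}, is standard for $U$- and $V$-statistics \cite{H48}.

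Robustness bounds in terms of occupied cells are due to Kawaguchi et al. For $m=1$, their result \cite[Theorem~1]{KDLH} bounds $\cL(f)-l_{emp}(f)$ from above by
$$
\epsilon+\zeta\left((\sqrt2+1)\sqrt{\frac{T\ln(2K/\delta)}{n}}+\frac{2T\ln(2K/\delta)}{n}\right),
$$
where $\zeta$ is the largest loss of the learned hypothesis. Since \eqref{eq:tuples} is proved for a fixed sample, $B$ may be replaced by $\zeta$ there and in Corollary~\ref{cor:occ}. The corollary then implies that result, with a smaller bound and in both directions. We make no such claim about the finer, cell-weighted bound \cite[Theorem~2]{KDLH}. Empirical bounds on $\tau$ itself, with no dependence on $K$, were obtained by Cohen et al.\ \cite[Theorem~2.1]{CKW} through Rademacher averages. They can also be inserted in \eqref{eq:tuples}.

\section{Conclusion}
\label{conclu}

We gave short, self-contained proofs of the three generalization theorems of \cite{BH}. The finite-sample bounds come from one deterministic inequality: the gap between true and empirical loss is at most $\epsilon+mB\tau$. Independence of the sample is used only to estimate $\tau$. Any bound on the cell frequencies of a dependent sample would therefore give a guarantee for pairs and triplets with no further work.

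\appendix

\section{Proof of Proposition~\ref{prop:coin}}
\label{app}

\begin{proof}
We recall the standard argument \cite{H63}. Put $q=\mu(A)$ and
$$\psi(\theta)=\ln\E\, e^{\theta(\mathbf{1}_A(s_1)-q)}=\ln(1-q+qe^\theta)-\theta q.$$
Then $\psi(0)=\psi'(0)=0$ and $\psi''(\theta)=r(1-r)\leq1/4$, where $r=qe^\theta/(1-q+qe^\theta)$. Hence $\psi(\theta)\leq\theta^2/8$. For $\theta>0$, Markov's inequality and independence give
$$\Pr\{\nu(A)-\mu(A)>\lambda\}\leq e^{n\psi(\theta)-n\theta\lambda}\leq e^{n\theta^2/8-n\theta\lambda}.$$
Taking $\theta=4\lambda$ proves the claim.
\end{proof}

\end{document}
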